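# A note on the centering parameter of linear spectral statistics: one more observation makes it a lower bound in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem for a linear spectral statistic of a sample covariance matrix is centered at $pF^{y_n,H_n}(f)$, a quantity defined through the Marčenko–Pastur equation. For real Gaussian data, we show that this quantity is a lower bound for the mean of the statistic once one observation is added to the sample, provided $xf(x)$ is convex. The inequality has no error term. It holds for every population covariance matrix and every dimension, whether below, at or above the sample size. The convexity condition is necessary, and the extra observation cannot be removed. As applications, we obtain a finite-sample power bound for tests of spike eigenvalues and the central limit theorem with its usual centering for $C^2$ functions.

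## 1. Introduction

Let $\Sigma_p$ be a real nonnegative definite $p\times p$ matrix with eigenvalues $a_1,\dots,a_p$ and spectral distribution $H_n$. Let $\mathbf x_1,\mathbf x_2,\dots$ be independent $N(0,\Sigma_p)$ vectors. Put $y_n=p/n$ and
$$
S_n=\frac1n\sum_{j=1}^{n}\mathbf x_j\mathbf x_j^{\mathsf T},\qquad S_n^+=\frac1n\sum_{j=1}^{n+1}\mathbf x_j\mathbf x_j^{\mathsf T}.
$$
The corresponding linear spectral statistics (LSS) are $T_n(f)=\operatorname{tr}f(S_n)$ and $T_n^+(f)=\operatorname{tr}f(S_n^+)$.

The spectrum of $S_n$ is approximated by a deterministic distribution $F^{y_n,H_n}$ (Marčenko and Pastur, 1967; Silverstein, 1995). Its companion $\underline F=y_nF^{y_n,H_n}+(1-y_n)\delta_0$ has the Stieltjes transform $\underline m$ determined by
$$
z=-\frac1{\underline m}+\frac1n\sum_{i=1}^p\frac{a_i}{1+a_i\underline m}.\tag{1.1}
$$
Bai and Silverstein (2004) proved that $T_n(f)-pF^{y_n,H_n}(f)$ is asymptotically normal when $f$ is analytic, $\|\Sigma_p\|$ is bounded, and $y_n$ and $H_n$ converge. For the spiked model of Johnstone (2001), Wang, Silverstein and Yao (2014) expanded the centering parameter $pF^{y_n,H_n}(f)$ in the spikes. From this they derived the asymptotic power of the corrected likelihood ratio test of Bai et al. (2009).

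Other comparisons between the centering parameter and the true mean also concern the size of the difference. Najim and Yao (2016) allow general entries, and treat the fluctuations for $f\in C^3$ and the bias for $f\in C^{18}$. Bandeira, Boedihardjo and van Handel (2023) compare Gaussian matrices with their free models in finite dimension, up to explicit errors. A comparison with a fixed sign was found by Heinävaara (2026) for different objects: classical convolution dominates free convolution exactly on the functions with nonnegative fourth derivative.

Wang, Silverstein and Yao describe $F^{y_n,H_n}$ as a proxy at a finite horizon. We ask whether anything exact can be said at that horizon: *for which $f$ does the proxy always err on the same side, whatever the dimension and whatever the number and sizes of the spikes?* With $S_n^+$ in place of $S_n$, the answer is that $xf(x)$ must be convex, and that this suffices. The theorem is stated and proved in Section 2, and Section 3 gives the applications. Three calculations are deferred to the Appendix. The last of them is the core of the argument.

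## 2. The centering parameter as a lower bound for the mean of the LSS

Define
$$
\Delta_n(f)=\mathbb E\,T_n^+(f)-pF^{y_n,H_n}(f).
$$
The inverse suggests why one observation should be added. If $p<n$ and $\Sigma_p$ is nonsingular, the mean of an inverse Wishart matrix and the limit $z\to0$ in (1.1) give
$$
\mathbb E\operatorname{tr}(S_n^+)^{-1}=\frac{\operatorname{tr}\Sigma_p^{-1}}{1-y_n}=pF^{y_n,H_n}(1/x).\tag{2.1}
$$
So $\Delta_n$ vanishes whenever $xf(x)$ is affine. The main result turns this identity into an inequality.

**Theorem 1.**

(i) *Let $f$ be continuous on $[0,\infty)$, with at most polynomial growth. The inequality*
$$
pF^{y_n,H_n}(f)\le \mathbb E\,T_n^+(f)\tag{2.2}
$$
*holds for all $n\ge1$, $p\ge1$ and $\Sigma_p$ if and only if $xf(x)$ is convex.*

(ii) *For each $n$, $p$ and $\Sigma_p$ there is a function $K\ge0$ such that*
$$
\Delta_n(f)=\int_0^\infty (xf)''(\xi)\,K(\xi)\,d\xi,\qquad \int_0^\infty K(\xi)\,d\xi=\frac{\operatorname{tr}\Sigma_p}{2n},\tag{2.3}
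$$
*for every $f\in C^2[0,\infty)$ whose second derivative has at most polynomial growth.*

The class in (i) contains the nondecreasing convex functions of polynomial growth. It also contains concave functions such as $\sqrt x$, $\log(1+x/\lambda)$ and $x/(x+\lambda)$, where $\lambda>0$. For $p<n$ and nonsingular $\Sigma_p$, (2.1) and (2.2) say that the mean spectral distribution of $(S_n^+)^{-1}$ dominates its proxy in the convex order.

The extra observation is needed for every $\Sigma_p\ne0$. With $S_n$ in place of $S_n^+$, the kernel in (2.3) would have integral zero (take $f=x$) without being zero (take $f=x^2$), so it would change sign. Real data are needed too. For complex Gaussian data with $p=1$, $\Sigma_p=1$ and $f(x)=(1-1/x)_+$, the normal and semicircular limits give $\sqrt n\,\Delta_n(f)\to(2\pi)^{-1/2}-4/(3\pi)<0$.

The proof treats both sides of (2.2) as functions of the population eigenvalues. The true mean solves a parabolic equation, and the centering parameter is a subsolution. On the boundary some spikes are infinitely distant, and each of them uses up one observation on both sides. This allows an induction on $n$.

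*Proof.* For $\xi>0$ let $f_\xi(x)=(1-\xi/x)_+$, with $f_\xi(0)=0$. The main task is to show that
$$
K(\xi):=\Delta_n(f_\xi)\ge0.\tag{2.4}
$$

**Case of $y_n>1$ and $\Sigma_p$ nonsingular.** Put $\theta_i=n/a_i$ and $\Theta=\operatorname{diag}(\theta_i)$. Let $X$ be a $p\times(n+1)$ matrix with independent $N(0,\Theta^{-1})$ columns. The eigenvalues of $X^{\mathsf T}X$ have the same law as the nonzero eigenvalues of $S_n^+$.

Let $\mu_\theta$ be the image of $n\underline F$ under $x\mapsto1/x$. It has mass $n$, and its support is a compact subset of $(0,\max_i\theta_i/(\sqrt p-\sqrt n)^2]$. Define
$$
U_\varphi(\theta)=\mathbb E\operatorname{tr}\varphi\big((X^{\mathsf T}X)^{-1}\big),\qquad V_\varphi(\theta)=\int\varphi\,d\mu_\theta .
$$
We use the functions $\varphi(v)=\mathbb E(v_0-v+\epsilon Z)_+$, where $v_0\in\mathbb R$, $\epsilon>0$ and $Z\sim N(0,1)$. They are entire. On the real line they are positive, decreasing and convex, and all their derivatives decay rapidly at $+\infty$. The family is closed under translation. It suffices to prove $U_\varphi\ge V_\varphi$ for this family, since (2.4) follows on taking $v_0=1/\xi$ and $\epsilon\to0$.

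For smooth symmetric functions $h$ on $(0,\infty)^p$, set
$$
\mathcal Lh=\sum_i\big\{2\theta_i\partial_i^2h+(p-n)\partial_ih\big\}+\sum_{i<j}(\theta_i+\theta_j)\frac{\partial_ih-\partial_jh}{\theta_i-\theta_j}.
$$
This is the eigenvalue generator of the Wishart process of Bru (1991). The quotient extends continuously to $\theta_i=\theta_j$, with value $\frac12(\partial_i-\partial_j)^2h$. Hence $\mathcal Lh\ge0$ at any local minimum of $h$. We show in Appendix A.1 that $U_\varphi$ is smooth and that
$$
\mathcal LU_\varphi+U_{\varphi'}=0.\tag{2.5}
$$

To state the corresponding formula for $V_\varphi$, let
$$
s(u)=-n\,\underline m(1/u)=\int\frac{uv}{v-u}\,\mu_\theta(dv),\qquad q_j(u)=\frac1{\theta_j-s(u)}.
$$
These functions map the upper half-plane $\mathbb C^+$ into itself. Equation (1.1) becomes
$$
\frac1u=\frac ns+\sum_iq_i,\quad\text{that is,}\quad s=uY(s),\quad Y(s)=n-p+\sum_i\frac{\theta_i}{\theta_i-s}.\tag{2.6}
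$$
By Silverstein and Choi (1995), $\underline m$ extends continuously from $\mathbb C^+$ to $\mathbb R\setminus\{0\}$. So $s$ extends continuously to $\mathbb R$, with $s(0)=0$. By (2.6) it never equals $\theta_j$. Thus $q_j$ is continuous and nonzero on the closed upper half-plane. For $t\ge0$ put
$$
R_j(t)=\int_0^t\operatorname{Im}\Big\{q_j(u)^2-\tfrac43u\,q_j(u)^3\Big\}du,\qquad I_j(t)=R_j(t)+\tfrac23t^2\operatorname{Im}q_j(t)^3 .
$$
We show in Appendix A.2 that $V_\varphi$ is smooth and that
$$
\mathcal LV_\varphi+V_{\varphi'}=\frac1\pi\int_0^\infty\varphi''(t)\sum_j\theta_jI_j(t)\,dt.\tag{2.7}
$$
We show in Appendix A.3 that, when the $\theta_j$ are distinct,
$$
\sum_j\theta_jI_j(t)\ge0\qquad(t\ge0).\tag{2.8}
$$
By continuity, the left side of (2.7) is then nonnegative for all $\theta$. With $\varphi_\tau=\varphi(\cdot+\tau)$, the function $D(\tau,\theta)=U_{\varphi_\tau}(\theta)-V_{\varphi_\tau}(\theta)$ therefore satisfies
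$$
(\partial_\tau+\mathcal L)D\le0.\tag{2.9}
$$

We prove $D\ge0$ by induction on $n$, for all $p>n$. First consider a convergent sequence of points $(\tau,\theta)$ along which exactly $r\ge1$ coordinates of $\theta$ tend to zero. We claim that
$$
\liminf D\ge0.\tag{2.10}
$$
Write $X^{\mathsf T}X=\sum_i\theta_i^{-1}\mathbf g_i\mathbf g_i^{\mathsf T}$, with independent standard normal vectors $\mathbf g_i\in\mathbb R^{n+1}$.

If $r\ge n$, at least $n$ eigenvalues of this matrix tend to infinity. Since $\varphi>0$ and $V_{\varphi_\tau}\le n\varphi_\tau(0)$, (2.10) follows. This is the only possibility when $n=1$.

If $r<n$, exactly $r$ eigenvalues tend to infinity. The others converge to the eigenvalues of the remaining sum, compressed to the orthogonal complement of the $r$ vectors concerned. Hence $U_{\varphi_\tau}$ tends to $r\varphi_\tau(0)$ plus its counterpart with parameters $(n-r,p-r)$. On the other side, for $x>0$ the number $\varsigma=-s(-x)=\int xv(v+x)^{-1}\mu_\theta(dv)$ is the unique positive root of
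$$
\frac\varsigma x+\sum_i\frac{\varsigma}{\varsigma+\theta_i}=n .
$$
The left side increases in $\varsigma$, so the root converges to that of the equation with parameters $(n-r,p-r)$. The supports stay bounded, so $\mu_\theta$ converges weakly to $r\delta_0$ plus its counterpart with these parameters. The induction hypothesis now gives (2.10).

Fix $T,\eta>0$. On $[0,T]\times(0,\infty)^p$ consider
$$
\widetilde D=D+n\varphi(T)+\eta\Big\{\sum_i\theta_i+\big(p(p-n)+1\big)(T-\tau)\Big\}.
$$
We have $\widetilde D\ge0$ at $\tau=T$, and $(\partial_\tau+\mathcal L)\widetilde D\le-\eta$ by (2.9). Suppose that $\inf\widetilde D<0$. Since $D$ is bounded, a minimizing sequence is bounded. By (2.10), the infimum is attained at a point with $\tau<T$ and all $\theta_i>0$. There $\partial_\tau\widetilde D\ge0$ and $\mathcal L\widetilde D\ge0$, a contradiction. Letting $\eta\to0$ and then $T\to\infty$ gives $D(0,\theta)\ge0$.

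**Case of $y_n\le1$ or $\Sigma_p$ singular.** Since $f_\xi(0)=0$, we have $pF^{y_n,H_n}(f_\xi)=n\underline F(f_\xi)$. Appending zero eigenvalues to $\Sigma_p$ changes neither (1.1) nor $T_n^+(f_\xi)$, so we may assume $p>n$. Apply the first case to $\Sigma_p+\epsilon I$ and let $\epsilon\to0$. Both terms converge, because $f_\xi$ is bounded and continuous and $\underline F$ depends weakly continuously on the $a_i$. This proves (2.4).

**Conclusion.** If $xf$ is convex, or if $f\in C^2$, Taylor's formula for $xf(x)$ gives
$$
f(x)=f(0)+\int_{(0,\infty)}f_\xi(x)\,(xf)''(d\xi).
$$
Together with (2.4) and Fubini's theorem, this yields (2.2) and the first identity in (2.3). The second identity is the case $f=x$.

Conversely, suppose that (2.2) always holds. It then also holds for $\int f(cx)\varrho(c)\,dc$, for any smooth density $\varrho$ with compact support in $(0,\infty)$. Convexity is preserved under limits, so we may assume that $f$ is smooth on $(0,\infty)$. Take $p=1$ and $\Sigma_p=a>0$. Then $S_n^+=a\chi^2_{n+1}/n$, while $F^{y_n,H_n}$ has mean $a$, variance $a^2/n$ and support within $O(n^{-1/2})$ of $a$. Taylor expansion gives
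$$
n\Delta_n(f)\longrightarrow af'(a)+\tfrac12a^2f''(a)=\tfrac a2\,(xf)''(a).
$$
Hence $xf$ is convex. $\square$

## 3. Applications to the power of tests and to the CLT

Consider a test for the presence of spikes that rejects when $T_n^+(f)>c$. Suppose that $xf$ is convex and that $x\mapsto f(x^2)$ is $L$-Lipschitz. An example is $f(x)=(\sqrt x-1-\sqrt{y_n})_+$, with $L=1$.

Regard $T_n^+(f)$ as a function of the underlying standard normal variables. For smooth $f$, its gradient has squared norm
$$
\frac4n\operatorname{tr}\{\Sigma_pS_n^+f'(S_n^+)^2\}\le \frac{L^2\operatorname{tr}\Sigma_p}{n}.\tag{3.1}
$$
The resulting Lipschitz bound extends to nonsmooth $f$ by approximation. Gaussian concentration and (2.2) then give
$$
\mathbb P\{T_n^+(f)>c\}\ \ge\ 1-\exp\left\{-\frac{n\,\big(pF^{y_n,H_n}(f)-c\big)_+^2}{2L^2\operatorname{tr}\Sigma_p}\right\}.
$$
So the centering parameter gives a guaranteed power at every sample size. The spikes may be close, critical or distant, and their number is arbitrary.

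Next, (2.3) gives $|\Delta_n(f)|\le(2n)^{-1}\operatorname{tr}\Sigma_p\,\sup|(xf)''|$, with equality for $f=x$. To return to $S_n$, write
$$
T_n^+(f)-T_n(f)=\frac1n\int_0^1\mathbf x_{n+1}^{\mathsf T}\,f'\big(S_n+\tau(S_n^+-S_n)\big)\,\mathbf x_{n+1}\,d\tau .
$$
The mean of this difference is $n^{-1}\operatorname{tr}\Sigma_p$ times an average of values of $f'$. Since $(xf)''=xf''+2f'$, we obtain, for all $n$, $p$ and $\Sigma_p$,
$$
\big|\mathbb E\,T_n(f)-pF^{y_n,H_n}(f)\big|\le\frac{\operatorname{tr}\Sigma_p}{n}\Big\{\tfrac12\sup|xf''|+\sup f'-\inf f'\Big\}.\tag{3.2}
$$

**Corollary 1.** *Suppose that $y_n\to y\in(0,\infty)$, that $H_n$ converges weakly, and that $b>\sup_p\|\Sigma_p\|(1+\sqrt y)^2$. For every $f\in C^2[0,\infty)$, the variable $X_n(f)=T_n(f)-pF^{y_n,H_n}(f)$ converges in law to a normal variable. Its mean and variance are the limits of those given by Bai and Silverstein (2004), along any polynomials $P_k\to f$ in $C^2[0,b+1]$.*

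*Proof.* Fix a smooth cutoff that equals one on $[0,b]$ and vanishes beyond $b+1$. Let $r_k$ be its product with $f-P_k$. With probability tending to one, $X_n(f)-X_n(P_k)=X_n(r_k)$. The Gaussian Poincaré inequality, (3.1) for $S_n$, and (3.2) give $\mathbb EX_n(r_k)^2\le C\|r_k\|_{C^2}^2$, uniformly in $n$. The same bound for $P_k-P_l$ shows that the jointly normal limits of the $X_n(P_k)$ form a Cauchy sequence in $L^2$. Let $n\to\infty$ and then $k\to\infty$. $\square$

## Appendix A. Additional proofs of (2.5), (2.7) and (2.8)

### A.1. Proof of (2.5)

For $p=1$, an identity of this kind expresses the classical fact that a squared Bessel process of dimension below two reaches zero at an inverse gamma time. See Donati-Martin et al. (2004) for Wishart processes, and Muirhead (1982, Chapter 7) for related differential equations. We give a direct proof.

Let $N=n+1$ and $W=XX^{\mathsf T}$, and allow $\Theta$ to be any positive definite matrix. The density of $X$ is $\Pi\propto(\det\Theta)^{N/2}e^{-\operatorname{tr}\Theta W/2}$, so $U_\varphi$ is smooth and orthogonally invariant. Let $\nabla$ be the gradient on symmetric matrices, and let $h$ be invariant. At a diagonal $\Theta$, second-order perturbation theory gives $\nabla_{ij}^2h=\frac12(\partial_ih-\partial_jh)/(\theta_i-\theta_j)$ for $i\ne j$. Hence $\mathcal L$ is the restriction to invariant functions of
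$$
2\sum_{i,j,k}\Theta_{ij}\nabla_{jk}\nabla_{ki}+(p+1-N)\operatorname{tr}\nabla .
$$
We have $\nabla\Pi=B\Pi$ with $B=\frac12(N\Theta^{-1}-W)$. Therefore
$$
\frac{\mathcal L\Pi}{\Pi}=2\operatorname{tr}\Theta B^2-\frac{N(p+1)}2\operatorname{tr}\Theta^{-1}+(p+1-N)\operatorname{tr}B=\frac12\operatorname{tr}\Theta W^2-\frac{N+p+1}2\operatorname{tr}W .
$$
The vector field $\mathbf v(X)=\frac12XX^{\mathsf T}X$ has divergence $\frac12(N+p+1)\operatorname{tr}W$, so $\mathcal L\Pi=-\operatorname{div}(\mathbf v\Pi)$. Along $\mathbf v$, the matrix $(X^{\mathsf T}X)^{-1}$ moves with velocity $-I$. The function $\varphi(1/x)$ is smooth on $[0,\infty)$ with bounded derivative, so integration by parts in $X$ gives (2.5).

### A.2. Proof of (2.7)

Let $g(u)=\int(v-u)^{-1}\mu_\theta(dv)$ and $Q=\sum_iq_i$. Then $s=nu+u^2g$, and (2.6) gives
$$
s/u=n+sQ,\qquad sQ=ug.\tag{A.1}
$$
We have $V_\varphi=-\frac1{2\pi i}\oint\varphi g\,du$ on a large positively oriented circle. As $u\to\infty$, $s(u)$ tends to the negative zero $s_0$ of $Y$, which is simple. By the implicit function theorem, $V_\varphi$ is smooth in $\theta$.

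Differentiating (2.6) in $\theta_j$ and in $u$ gives $\partial_js=-u^2q_j'$. Hence
$$
\partial_jg=-q_j',\qquad \partial_jq_j=-q_j^2-u^2q_j^2q_j'.
$$
Write $[h]=-\frac1{2\pi i}\oint\varphi'h\,du$. Then $V_{\varphi'}=[g]$, $\partial_jV_\varphi=[q_j]$ and $\partial_j^2V_\varphi=[\partial_jq_j]$. We also have $(q_i-q_j)/(\theta_i-\theta_j)=-q_iq_j$ and
$$
\sum_{i<j}(\theta_i+\theta_j)q_iq_j=Q(p+sQ)-\sum_j\theta_jq_j^2 .
$$
By (A.1), $(p-n)Q-Q(p+sQ)=-g$. Collecting terms,
$$
\mathcal LV_\varphi+V_{\varphi'}=-\sum_j\theta_j\big[q_j^2+2u^2q_j^2q_j'\big]=-\sum_j\theta_j\Big[q_j^2-\tfrac43uq_j^3+\big(\tfrac23u^2q_j^3\big)'\Big].
$$
Integrate the last term by parts, and collapse the contour onto the real axis. The $j$th summand becomes
$$
\frac{\theta_j}\pi\int_0^\infty\Big\{-\varphi'(t)R_j'(t)+\tfrac23t^2\varphi''(t)\operatorname{Im}q_j(t)^3\Big\}dt .
$$
The function $R_j$ vanishes at zero and is eventually constant, and $\varphi'(\infty)=0$. One more integration by parts gives (2.7).

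### A.3. Proof of (2.8)

Individual terms of (2.8) can be negative. The proof uses the fact that $n$ is an integer, through the function $\varpi(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Both $\varpi$ and $\sqrt\varpi$ are concave increasing functions of the distance from $x$ to $\mathbb Z$, and they vanish on $\mathbb Z$. So both are even, periodic and subadditive.

Each $I_j$ is continuous, vanishes at zero, and is constant on intervals where $s$ is real. It is therefore enough to consider points $t$ with $\operatorname{Im}s(t)>0$. We fix $j$ and omit this index when no confusion can arise.

**Step 1. Partial fractions.** The function $Y$ increases between its poles, and $Y(-\infty)<0<Y(0)$. Its zeros are $s_0<0$ and one point between each pair of consecutive $\theta_i$. So $u=s/Y(s)$ has a negative residue at $s_0$ and positive residues at the other zeros. Moreover $u\sim-s/(p-n)$ at infinity, and $u\sim\theta-s$ as $s\to\theta$. Substituting $s=\theta-1/q$ gives
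$$
u=\sum_{l=1}^p\frac{c_l}{q-b_l}-\frac{c_0}{q-b_0},\qquad c_0,\dots,c_p>0,\qquad\sum_{l=1}^pc_l=1+c_0.\tag{A.2}
$$
Here $b_0=1/(\theta-s_0)$ lies in $(0,1/\theta)$. The other $b_l$ are real and lie outside $(0,1/\theta]$, and one of them is zero. With $h_l=b_l/(b_l-q)$,
$$
\Gamma:=uq=1-\sum_{l\ge1}c_lh_l+c_0h_0.\tag{A.3}
$$
Define
$$
A_l=\frac{c_lb_l}{b_l-b_0}\ge0\quad(l\ge1),\qquad \rho=\rho_j=c_0b_0\Big(2\sum_{l\ge1}A_l-1\Big).
$$

**Step 2. We have $\sum_j\theta_j\rho_j\ge0$.** The numbers $k_i=s_0/(s_0-\theta_i)$ lie in $(0,1)$, and $Y(s_0)=0$ says that $\sum_ik_i=n$. Put
$$
v_i=k_i(1-k_i),\qquad\sigma=\sum_iv_i,\qquad\bar k=\frac1\sigma\sum_iv_ik_i.
$$
Subadditivity of $\varpi$ gives $\sum_{i\ne j}v_i\ge\varpi(n-k_j)=v_j$, that is, $\sigma\ge2v_j$.

Let $x_i=s/(s-\theta_i)$. Then $s\,dx_i/ds=x_i(1-x_i)$ and $-Y=\sum_ix_i-n$. In the variable $x=x_j=1-\theta_jq$,
$$
-Y=\frac\sigma{v_j}(x-k_j)+\frac{\sigma(k_j-\bar k)}{v_j^2}(x-k_j)^2+\cdots .
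$$
Now $\Gamma=-x/Y$. Comparing its Laurent expansion at $x=k_j$ with (A.3) gives
$$
\theta_jc_0b_0=\frac{k_jv_j}\sigma,\qquad 1-\sum_{l\ge1}A_l=\frac{v_j-k_j(k_j-\bar k)}\sigma .
$$
Using $\sigma\ge2v_j$, we conclude that
$$
\sum_j\theta_j\rho_j\ge\frac2{\sigma^2}\sum_jv_jk_j^2(k_j-\bar k)=\frac2{\sigma^2}\sum_jv_j(k_j^2-\bar k^2)(k_j-\bar k)\ge0.\tag{A.4}
$$

**Step 3. A formula for $I(t)$.** At $q=q(t)\in\mathbb C^+$, put
$$
\alpha=\arg q,\qquad\psi=\arg h_0,\qquad\phi_l=\arg h_l\quad(l\ge1),
$$
with the convention $\phi_l=-\alpha$ when $b_l=0$. The positions of the $b_l$ give
$$
-\alpha\le\phi_l<\psi,\qquad0<\psi<\pi-\alpha .
$$
Since $s-s_0=-1/(qh_0)$, the angle
$$
\omega:=\alpha+\psi=\pi-\arg(s-s_0)
$$
*does not depend on $j$*.

We have $|\sin\phi_l|=\operatorname{Im}q/|q-b_l|$ and $\sin\psi=\operatorname{Im}q/|q-b_0|$. Since $u=t$ is real, (A.2) gives $\sum_{l\ge1}c_l\sin^2\phi_l=c_0\sin^2\psi$. Combined with $\sum_{l\ge1}c_l=1+c_0$, this yields the first identity below. The second follows from the law of sines:
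$$
\sum_{l\ge1}c_l\frac{\sin(\psi-\phi_l)\sin(\psi+\phi_l)}{\sin^2\psi}=1,\qquad A_l=c_l\frac{\sin(\alpha+\phi_l)\sin\psi}{\sin\alpha\,\sin(\psi-\phi_l)}.\tag{A.5}
$$
The same law gives $|h_l|=\sin(\alpha+\phi_l)/\sin\alpha$.

In $\mathbb C^+$ we have $(q^2+2u^2q^2q')\,du=d(q\Gamma)+2\Gamma(\Gamma-1)\,dq$, and $q(0)=1/\theta$. Hence
$$
I(t)=\operatorname{Im}(q\Gamma)+2\operatorname{Im}\int_{1/\theta}^{q}\big\{(1-\Gamma)^2-(1-\Gamma)\big\}\,dq,
$$
where the path lies in $\mathbb C^+$. The first term equals $t\operatorname{Im}q^2=2\operatorname{Im}q\operatorname{Re}\Gamma$.

The summands of $1-\Gamma$ are $-c_0h_0$ and the $c_lh_l$ with $l\ge1$. Each is nonnegative at $1/\theta$, so it has the form $c/(1-e\zeta)$ with $c\ge0$, $e$ real and $\zeta=q-1/\theta$. At the endpoint they have moduli $r_l=c_l|h_l|$ and arguments $\phi_l$, where $\phi_0:=\psi-\pi$.

Let $\phi,\phi'$ be the arguments of $(1-e\zeta)^{-1}$ and $(1-e'\zeta)^{-1}$, and let $\kappa(x)=x/\sin x$. Then
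$$
\operatorname{Im}\int_0^\zeta\frac{d\zeta}{(1-e\zeta)(1-e'\zeta)}=\frac{\phi-\phi'}{e-e'}=\frac{\operatorname{Im}\zeta\;\kappa(\phi-\phi')}{|1-e\zeta|\,|1-e'\zeta|},
$$
and the last form remains valid for $e=e'$. Put $\chi(x)=2\sin x-\sin x\cos x-x$, so that $\chi(x)/\sin x=2-\cos x-\kappa(x)$. We obtain
$$
\frac{I(t)}{2\operatorname{Im}q}=\Big(1-\sum_{l\ge0}r_l\Big)^2+\sum_{l\ge0}r_l\frac{\chi(\phi_l)}{\sin\phi_l}+\sum_{l,m\ge0}r_lr_m\big\{\kappa(\phi_l-\phi_m)-1\big\}.\tag{A.6}
$$
All differences $\phi_l-\phi_m$ lie in $(-\pi,\pi)$, so the terms of the double sum are nonnegative. Also $\chi\ge0$ on $[0,2\pi/3]$, because $\chi(0)=0$, $\chi'(x)=2\cos x\,(1-\cos x)$ and $\chi(2\pi/3)=5\sqrt3/4-2\pi/3>0$.

**Step 4. Two lower bounds.** Assume in this step that
$$
|\phi_l|\le2\pi/3\quad\text{for all }l\ge1.\tag{A.7}
$$
In particular $\alpha\le2\pi/3$. Let $w(x)=x+\sin x$, which is increasing and concave on $[0,\pi]$, with $w(\pi)=\pi$. In (A.6), discard the square and all terms that do not involve the index $0$. Since $r_0\operatorname{Im}q=c_0b_0\sin\psi$, this gives
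$$
I(t)\ge2c_0b_0\Big[\chi(\pi-\psi)+2\sum_{l\ge1}A_l\{\pi-w(\psi-\phi_l)\}\Big].\tag{A.8}
$$
We shall deduce that
$$
I(t)\ge2\{\pi-w(\omega)\}\,\rho,\tag{A.9}
$$
and that
$$
I(t)\ge0\quad\text{if }\pi/3\le\alpha\le2\pi/3.\tag{A.10}
$$
The condition in (A.10) implies (A.7) by itself.

For (A.9), it suffices to show that
$$
\chi(\pi-\psi)+\pi-w(\omega)+2\sum_{l\ge1}A_l\{w(\omega)-w(\psi-\phi_l)\}\ge0 .
$$
The terms of the sum are nonnegative, since $\psi-\phi_l\le\omega$. If $\psi\ge\pi/3$, then $\chi(\pi-\psi)\ge0$, which gives (A.9) and, by (A.8), also (A.10). If $\psi<\pi/3$, then
$$
\chi(\pi-\psi)+\pi=\chi(\psi)+w(2\psi)\ge w(2\psi),
$$
which settles (A.9) when $\alpha\le\psi$.

There remains the case $\psi<\min(\alpha,\pi/3)$. Here (A.9) follows if $2\sum_{l\ge1}A_l\lambda(\phi_l)\ge1$ for
$$
\lambda(\phi)=\lambda_1(\phi):=\frac{w(\omega)-w(\psi-\phi)}{w(\omega)-w(2\psi)}.
$$
The same inequality for $\lambda\equiv1$ says that $\rho\ge0$, and then (A.9) gives (A.10). In the sum in (A.5), the terms with $\phi_l\le-\psi$ are nonpositive. So it is enough to verify
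$$
2\lambda(\phi)\,\frac{\sin(\alpha+\phi)}{\sin\alpha}\ge\frac{\sin^2(\psi-\phi)\sin(\psi+\phi)}{\sin^3\psi}\qquad(|\phi|<\psi)\tag{A.11}
$$
for $\lambda=\lambda_1$, and also for $\lambda\equiv1$ when $\alpha\ge\pi/3$.

Let $\phi\ge0$. Then $\lambda\ge1$ and $\sin(\psi-\phi)\sin(\psi+\phi)\le\sin^2\psi$. Since $\cot\alpha>-\cot\psi$, we also have $\sin(\alpha+\phi)/\sin\alpha\ge\sin(\psi-\phi)/\sin\psi$. This proves (A.11) for both choices of $\lambda$.

Let $\phi=-\tau<0$ and $\lambda=\lambda_1$. By concavity of $w$ and monotonicity of $\sin x/x$,
$$
\lambda_1\ge\frac{\alpha-\tau}{\alpha-\psi}\ge\frac{\sin(\alpha-\tau)}{\sin(\alpha-\psi)}.
$$
Put
$$
d_1=\frac{\sin(\psi-\tau)}{\sin\psi},\qquad d_2=\frac{\sin\tau}{\sin\psi},\qquad\gamma=\frac{\sin\alpha}{\sin(\alpha-\psi)}\ge\frac{\sqrt3}2 .
$$
Then $\sin(\alpha-\tau)=d_1\sin\alpha+d_2\sin(\alpha-\psi)$. So the left side of (A.11) is at least
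$$
2\gamma d_1^2+4d_1d_2+\frac2\gamma d_2^2\ \ge\ d_1^2+\Big(4+2\sqrt{4-2/\gamma}\Big)d_1d_2\ \ge\ d_1^2+6d_1d_2 .
$$
The right side equals $d_1(d_1+2d_2\cos\psi)^2$, which is at most $d_1^3+4d_1d_2(d_1+d_2)$. Since $d_1\le1$ and $d_1+d_2\le1/\cos(\psi/2)<3/2$, (A.11) follows.

Finally let $\phi=-\tau<0$, $\lambda\equiv1$ and $\alpha\ge\pi/3$. If $\psi\ge\pi/4$, use $\sin^2(\psi+\tau)\le2\sin^2\psi$ and $\sin(\alpha-\tau)/\sin\alpha\ge d_1$. If $\psi<\pi/4$, put $x=\tan\tau/\tan\psi\in(0,1)$. The left side of (A.11) is at least $2(1-x/\sqrt3)\cos\tau$, and the right side equals $(1-x)(1+x)^2\cos^3\tau$. The concave function $(1-x)(1+x)^2$ lies below its tangent at $1/2$, so
$$
(1-x)(1+x)^2\le\tfrac32-\tfrac34x\le2(1-x/\sqrt3).
$$
This completes the proofs of (A.9) and (A.10). We now prove (2.8) in two cases.

**Case of $\operatorname{Re}s(t)\le0$.** For every $j$ we have $0<\operatorname{Re}q_j\le1/\theta_j$. So $|\phi_l|\le\pi/2$ for $l\ge1$, and (A.7) holds. Since $\omega$ is the same for all $j$, (A.9) and (A.4) give
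$$
\sum_j\theta_jI_j(t)\ge2\{\pi-w(\omega)\}\sum_j\theta_j\rho_j\ge0 .
$$

**Case of $\operatorname{Re}s(t)>0$.** We show that every $I_j(t)$ is nonnegative. The angle $\alpha(u)=\arg q(u)\in[0,\pi]$ is continuous on $[0,\infty)$. It vanishes at $u=0$ and for large $u$. At any point where it equals $\pi/3$ or $2\pi/3$, we have $\operatorname{Im}q^3=0$, so $R=I\ge0$ there by (A.10). If $\alpha(t)\in[\pi/3,2\pi/3]$, (A.10) applies directly.

Suppose that $\alpha(t)>2\pi/3$. Let $t_1>t$ be the next point where $\alpha=2\pi/3$. On $[t,t_1]$ we have $\operatorname{Im}q^2\le0\le\operatorname{Im}q^3$, so $R$ is nonincreasing. Hence $I(t)\ge R(t)\ge R(t_1)\ge0$.

Suppose that $\alpha(t)<\pi/3$. Let $t_1<t$ be the last point where $\alpha=\pi/3$, or $t_1=0$ if there is none. Then $R(t_1)\ge0$ and $I(t)\ge R(t)$. On $(t_1,t]$ we have $\operatorname{Re}\Gamma\ge0$ and
$$
u^2R'(u)=\operatorname{Im}\Gamma\,\Big\{2\operatorname{Re}\Gamma\,(1-2\operatorname{Re}\Gamma)+\tfrac43(\operatorname{Im}\Gamma)^2\Big\}.
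$$
It thus suffices to show that $\operatorname{Re}\Gamma\le1/2$ at each $u\in(0,t]$ with $\operatorname{Im}s(u)>0$.

First, $\operatorname{Re}s>0$ on all of $(0,t]$. The argument is familiar from free convolution with a semicircle (Biane, 1997). With $z=1/u$ and $\varsigma=1/s$, equation (2.6) reads
$$
z=n\varsigma+\sum_i\theta_i^{-1}+\sum_i\frac{\theta_i^{-2}}{\varsigma-\theta_i^{-1}} .
$$
For $z\in\mathbb C^+$, imaginary parts give $\sum_i\theta_i^{-2}|\varsigma-\theta_i^{-1}|^{-2}<n$. So $dz/d\varsigma$ has positive real part, and so does $d\varsigma/dz$. By continuity, $\operatorname{Re}(1/s)$ is nonincreasing in $u>0$, which proves the assertion.

Now fix $u\in(0,t]$ with $\operatorname{Im}s(u)>0$, and put
$$
c=\cos\arg s>0,\qquad\beta_i=|sq_i|,\qquad\delta_i=\theta_i|q_i|.
$$
The law of cosines and the imaginary parts of the two forms of (2.6) give
$$
\beta_i^2+\delta_i^2-2c\beta_i\delta_i=1,\qquad\sum_i\beta_i^2=n,\qquad\frac{|s|}u=\sum_i\beta_i\delta_i .
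$$
Since $|s|\operatorname{Re}q_j=\beta_j\delta_j-c\beta_j^2$, the inequality $\operatorname{Re}\Gamma\le1/2$ is equivalent to
$$
\frac{\beta_j}{\delta_j}(1-\beta_j^2)\le\sum_{i\ne j}\beta_i\delta_i.\tag{A.12}
$$
This is trivial if $\beta_j\ge1$, so let $\beta_j<1$. If $\beta_i\le1$, then $\delta_i^2\ge1-\beta_i^2$, so $\beta_i\delta_i\ge\sqrt{\varpi(\beta_i^2)}$. If $\beta_i>1$, then $\beta_i\delta_i\ge(\beta_i^2-1)/(2c)$. Put $\epsilon=\sum_i(\beta_i^2-1)_+$. Because $\sum_i\beta_i^2$ is an integer, subadditivity gives
$$
\sum_{i\ne j}\beta_i\delta_i\ \ge\ \frac\epsilon{2c}+\sqrt{\varpi(\beta_j^2+\epsilon)}\ \ge\ \min\Big\{\beta_j\sqrt{1-\beta_j^2},\ \frac{1-\beta_j^2}{2c}\Big\}.
$$
The last step uses concavity in $\epsilon$ on $[0,1-\beta_j^2]$, and it is immediate for larger $\epsilon$. Finally, $\delta_j(\delta_j-2c\beta_j)=1-\beta_j^2>0$ implies both $\delta_j\ge\sqrt{1-\beta_j^2}$ and $\delta_j\ge2c\beta_j$. So the left side of (A.12) is at most this minimum. This proves (A.12), and with it (2.8).
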